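# The Price of an Unknown Uncertainty Level in Robust Mean-Squared Error Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a real vector $x$, subject to a known weighted norm constraint, from $y=(H+\delta H)x+w$, where $w$ has zero mean and known covariance $C$. The robust linear estimator of Eldar, Ben-Tal, and Nemirovski minimizes the worst-case mean-squared error (MSE) when a bound $\rho$ on $\|\delta H\|$ is given. We determine how far this bound can be dispensed with. The *price* of not knowing $\rho$ is the smallest factor within which one estimator, linear or not, can match their MSE for all $\rho$ at once.**

**We first take the worst case over all noise distributions with the given mean and covariance. We construct estimators that do not use $\rho$, and show that the price is at most $15$ for white noise and at most $11/2$ for jointly diagonalizable matrices. These bounds hold for every dimension and every conditioning of $H$.**

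**Our main result concerns colored noise. Over all problems in which $C$ has condition number at most $\kappa$, the largest price is at least $\sqrt{\kappa/6}$, and it is asymptotic to $\sqrt{\kappa/6}$ as $\kappa\to\infty$. If the noise is known to be Gaussian, the largest price is $(2+o(1))\ln\kappa$.**

**Finally, examples show that choosing $\rho$ by total least squares can lose an unbounded factor, and that the price can be infinite when the bound on $x$ is also unknown.**

***Index Terms*—Adaptive estimation, data uncertainty, lower bounds, minimax estimation, robust estimation.**

## I. Introduction

Estimating a deterministic vector $x$ from noisy linear measurements usually requires a model matrix that is itself only approximate. A robust estimator guards against all matrices within some distance $\rho$ of the nominal one. In practice this distance is seldom known.

Eldar, Ben-Tal, and Nemirovski [1] extended the linear minimax estimator of Pinsker [2] to this setting. For $x$ in a given ellipsoid, they showed that the linear estimator with the smallest worst-case MSE solves a semidefinite program (SDP). When $\rho$ is unavailable, they suggested using the size of the total least-squares (TLS) perturbation, without a performance guarantee.

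In the absence of random noise, the role of the error level is well understood. Least-squares fitting over the ellipsoid, which is Ivanov's quasi-solution [3], needs no error level and is optimal up to a constant. Without a bound on $x$, Bakushinskii's theorem [4] excludes convergent methods for ill-posed problems that ignore the error level. With random noise, however, the constrained least-squares fit can be far from minimax even when $H$ is exact [5]. Statistical work on uncertain operators assumes a known level of operator noise [6], [7] or a known uncertainty set [8].

The closest work is that of Armstrong, Kline, and Sun [9], which continues that of Bickel [10]. They estimate a scalar from Gaussian measurements, one of which is unbiased while another has a bias of unknown size, and they use a ratio criterion like ours. Logarithmic penalties for adaptation in scalar Gaussian problems are well known [11]–[13]. We know of no earlier bound on this ratio for the general vector model of [1], under either Gaussian or second-moment assumptions.

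In this paper, we show that the worst-case price of not knowing $\rho$ is governed by the condition number $\kappa$ of the noise covariance alone. It is bounded for white noise, however ill-conditioned $H$ may be. It is also bounded, for every $\kappa$, in the jointly diagonalizable case of [1, Sec. V]. In general it grows as $\sqrt{\kappa/6}$ under the second-moment assumptions of [1], and as $2\ln\kappa$ under Gaussian noise. Both leading constants are exact.

Several of our tools are borrowed. The ball-intersection argument in Theorem 1 is modeled on Kirszbraun's [14], and the resulting estimator is a variant of the Chebyshev center [15]. Lemma 2 is a case of moment duality [16]. In Theorem 4, the upper bound uses a form of Lepski's method [11], and the lower bound is a standard two-point argument [12].

Section II develops estimators that do not use $\rho$, and shows that on every problem they are optimal up to a constant. Section III treats white noise and jointly diagonalizable matrices. Section IV proves the main result, Section V considers Gaussian noise, and Section VI gives examples.

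## II. Minimax MSE Estimation with Unknown $\rho$

All vectors and matrices are real. We write $A^*$ for the transpose, $\|A\|$ for the spectral norm, and $A\preceq B$ if $B-A$ is positive semidefinite. We set $\|z\|_\Theta^2=z^*\Theta z$, $t_+=\max(t,0)$, and $\operatorname{rms}(Z)=(EZ^2)^{1/2}$.

The model is
$$y=(H+\delta H)x+w,\qquad \|x\|_T\le L,\quad \|\delta H\|\le\rho, \tag{1}$$
where $H$ is $n\times m$ with rank $m$, $T\succ0$, and $w$ has zero mean and covariance $C\succ0$. The quantities $H,T,C,L$ are known.

For a Borel estimator $\hat x$, let $W(\hat x,\rho)$ be the supremum of $E\|\hat x(y)-x\|^2$ over all $x$, $\delta H$, and noise distributions allowed above. Let $R(\rho)$ be its minimum over linear estimators $Gy$, and let $G_\rho$ be a minimizer. Thus $G_\rho$ is the estimator of [1, Th. 2]. The *price* of the problem is
$$\mathcal P=\inf_{\hat x}\ \sup_{\rho\ge0}\ \frac{W(\hat x,\rho)}{R(\rho)}. \tag{2}$$
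We denote by $\Pi(\kappa)$ the supremum of $\mathcal P$ over all problems, of all dimensions, with $\lambda_{\max}(C)/\lambda_{\min}(C)\le\kappa$. Lower bounds on $\mathcal P$ remain valid if $R(\rho)$ is replaced by the nonlinear minimax MSE, which is no larger.

Rescaling $T$, $x$, and $y$ leaves (2) unchanged, so we assume throughout that
$$L=1,\qquad \lambda_{\min}(T)=1,\qquad I\preceq C\preceq\kappa I.$$
The ellipsoid $\mathcal E=\{x:\|x\|_T\le1\}$ then lies in the unit ball and contains a unit vector $e$. The vector $u=\delta Hx$ ranges over $\|u\|\le\rho\|x\|$. We call $(x,u,w)$ an *explanation* of $y$ if $x\in\mathcal E$ and $y=Hx+u+w$, with no restriction on $u$.

Put $r=\sqrt R$, $R_0=R(0)$, $r_0=r(0)$, and $b(G)=\max_{x\in\mathcal E}\|(I-GH)x\|$. Then $0<R\le1$, and $R(\rho)=1$ for $\rho\ge\|H\|$. Moreover,
$$b(G_\rho)\le r(\rho),\qquad \rho\|G_\rho\|\le r(\rho),\qquad \operatorname{Tr}(G_\rho CG_\rho^*)\le R(\rho). \tag{3}$$
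The middle inequality follows by taking $x=e$ and both signs of $u$.

Using $G_\rho$ at a level $\rho'\ge\rho$ gives $r(\rho)\le r(\rho')\le r(\rho)+(\rho'-\rho)\|G_\rho\|$. Since $\|G_\rho\|\le1$, the function $r$ is continuous. By (3), we also have
$$r(t\rho)\le t\,r(\rho),\qquad t\ge1. \tag{4}$$

*Lemma 1:*

1) There is an $S\succeq0$ with $\operatorname{Tr}(SC)\le R_0$ and $I\preceq R_0T+H^*SH$.
2) For every $\rho>0$, $I\preceq R(\rho)(T+\rho^{-2}H^*H)$.

*Proof:* Let $V=\operatorname{Tr}(G_0CG_0^*)$, so that $R_0=b(G_0)^2+V$. If $V=0$, then $R_0=1$ and we take $S=0$. Otherwise, applying the Cauchy–Schwarz inequality to $\|x\|\le b(G_0)\|x\|_T+\|G_0Hx\|$ shows that $S=R_0G_0^*G_0/V$ works.

For the second part, let $G=G_\rho$. By homogeneity, $\|(I-GH)x-Gu\|^2\le R(\rho)\|x\|_T^2$ whenever $\|u\|\le\rho\|x\|$. The S-lemma [17] gives a $\mu\ge0$ such that, for all $x$ and $u$,
$$\|(I-GH)x-Gu\|^2\le R(\rho)\|x\|_T^2+\mu(\|u\|^2-\rho^2\|x\|^2).$$
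Taking $(x,u)=(e,0)$ gives $\mu\le R(\rho)/\rho^2$. Taking $u=-Hx$ then proves the claim. □

Our second-moment lower bounds rest on the following lemma.

*Lemma 2:* Let $f\ge0$ satisfy $Ef(w)^2\le M$ for every finitely supported $w$ with zero mean and covariance $C$. Then there are $c\ge0$ and $\Theta\succeq0$ such that
$$c^2+\operatorname{Tr}(\Theta C)\le M,\qquad f(w)\le c+\|w\|_\Theta\quad\text{for all }w.$$

*Proof:* Consider the supremum of $Ef(w)^2$ over finitely supported distributions as a function of $(Ew,Eww^*)$. It is nonnegative and concave, and it is finite at the interior point $(0,C)$. It therefore has an affine majorant that is exact at that point. Evaluating the majorant at point masses gives
$$f(w)^2\le c_0+2d^*w+w^*\Theta w,\qquad c_0+\operatorname{Tr}(\Theta C)\le M.$$
This quadratic is nonnegative, so $c_0=c^2$ for some $c\ge0$, $\Theta\succeq0$, and $|d^*w|\le c\|w\|_\Theta$. □

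In particular, taking $w=0$ shows that every estimator satisfies
$$\|\hat x(Hx+u)-x\|^2\le W(\hat x,\rho)\qquad\text{if }x\in\mathcal E,\ \|u\|\le\rho\|x\|. \tag{5}$$

### A. Semidefinite Programming Formulation

Fix $\Theta\succeq0$ and $\lambda_0\ge0$. A pair $(\lambda,\mu)$ with $\lambda\ge\lambda_0$ and $\mu\ge0$ is *admissible* if
$$\|h\|^2\le\lambda\|h\|_T^2+\mu\|v\|^2+\|Hh+v\|_\Theta^2\quad\text{for all }h,v. \tag{6}$$
This is the linear matrix inequality (LMI)
$$\begin{bmatrix}\lambda T+H^*\Theta H-I&H^*\Theta\\ \Theta H&\mu I+\Theta\end{bmatrix}\succeq0.$$
Given a nonempty set $\mathcal F$ of admissible pairs, define
$$\psi(t)=\inf_{(\lambda,\mu)\in\mathcal F}\{4(\lambda-\lambda_0)+\mu t\}$$
and
$$\hat x(y)=\arg\min_z\ \sup_{x\in\mathcal E,\,u}\left\{\|z-x\|^2-\psi(\|u\|^2)-\|y-Hx-u\|_\Theta^2\right\}. \tag{7}$$
The objective is continuous in $(z,y)$ and strongly convex in $z$, so $\hat x$ is well defined and continuous. If $\mathcal F$ is finite, the S-lemma and a Schur complement turn (7) into an SDP with one LMI for each pair.

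*Theorem 1:*

1) For every explanation $(x,u,w)$ of $y$, the estimator (7) satisfies
$$\|\hat x(y)-x\|^2\le\lambda_0+\psi(\|u\|^2)+\|w\|_\Theta^2. \tag{8}$$
Hence $W(\hat x,\rho)\le B(\rho):=\lambda_0+\psi(\rho^2)+\operatorname{Tr}(\Theta C)$.
2) For any estimator $\tilde x$, there is a choice of $\Theta,\lambda_0,\mathcal F$ such that $B(\rho)\le38\,W(\tilde x,\rho)$ for all $\rho\ge0$.

*Proof:* For the first part, fix $y$ and let $a$ denote the right side of (8). It suffices to show that the balls with center $x$ and radius $\sqrt a$, over all explanations, have a common point. By compactness, we need only consider finitely many explanations.

The minimax theorem reduces this to proving that
$$E\|x-Ex\|^2\le Ea$$
for every finitely supported random explanation. As $u$ takes finitely many values, we may assume by approximation that $\mathcal F$ is finite.

Let $(x',u',w')$ be an independent copy. Since $\|x-x'\|_T\le2$, (6) gives
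$$\|x-x'\|^2\le\lambda_0\|x-x'\|_T^2+\psi(\|u-u'\|^2)+\|w-w'\|_\Theta^2.$$
Take half the expectation. The left side becomes $E\|x-Ex\|^2$. The first and last terms on the right are at most $\lambda_0$ and $E\|w\|_\Theta^2$. It remains to show that
$$\tfrac12E\psi(\|u-u'\|^2)\le E\psi(\|u\|^2). \tag{9}$$
The function $\psi$ is a nonnegative combination of a constant and functions $\min(t,c)$ with $0<c\le\infty$. Let $\bar u=u$ if $\|u\|^2\le c$, and $\bar u=0$ otherwise. Then
$$\min(\|u-u'\|^2,c)\le\min(\|u\|^2,c)+\min(\|u'\|^2,c)-2\bar u^*\bar u'.$$
Since $E(\bar u^*\bar u')=\|E\bar u\|^2\ge0$, (9) follows.

For the second part, write $W(\rho)=W(\tilde x,\rho)$, and assume $W(0)<\infty$. Apply Lemma 2 to $f(w)=\|\tilde x(He/3+w)-e/3\|$, obtaining $c$ and $\tilde\Theta$ with $c^2+\operatorname{Tr}(\tilde\Theta C)\le W(0)$.

Let $\|h\|_T\le2$ and $\|v\|\le\rho$. After changing the sign of $(h,v)$ if necessary, $e^*h\ge0$. Then $x=(e+h)/3$ and $u=v/3$ satisfy the conditions in (5), so
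$$\|h\|\le3\sqrt{W(\rho)}+3c+\|Hh+v\|_{\tilde\Theta}.$$
With $\Theta=20\tilde\Theta$, the Cauchy–Schwarz inequality gives
$$\|h\|^2-\|Hh+v\|_\Theta^2\le18W(\rho)+20c^2. \tag{10}$$

Take $\lambda_0=0$, and let $\mathcal F$ contain all admissible pairs. For $\rho>0$, the maximum of the left side of (10) over $\|h\|_T\le2$ and $\|v\|\le\rho$ equals $\psi(\rho^2)$. Indeed, its semidefinite relaxation is strictly feasible and bounded, with dual value $\psi(\rho^2)$. A solvable SDP with two linear constraints has a solution of rank at most one [18], so the relaxation is exact. The equality extends to $\rho=0$ by continuity. Therefore
$$B(\rho)\le18W(\rho)+20c^2+20\operatorname{Tr}(\tilde\Theta C)\le38W(\rho).\qquad\square$$

For finitely many levels $\rho_j$, choosing $\Theta$, $\lambda_0$, and pairs $(\lambda_j,\mu_j)$ to minimize $\max_jB(\rho_j)/R(\rho_j)$ is again an SDP. By Theorem 1, no other design improves on it at these levels by more than a factor of $38$.

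## III. White Noise and Jointly Diagonalizable Matrices

To bound the price, we need one matrix $\Theta$ of small trace that serves all levels. Summing a separate matrix for each level would lose a factor equal to the number of levels. An inertia argument avoids this loss.

*Lemma 3:* For each $D>0$ there is a $\Theta_D\succeq0$, with $\operatorname{Tr}(\Theta_DC)\le(1+2\kappa/D)R_0$, that has the following property. For every $\rho>0$, some matrix $\Xi$ satisfies
$$0\preceq\Xi\preceq\Theta_D,\qquad \|\Xi\|\le\frac{2(1+D)R(\rho)}{\rho^2},\qquad I\preceq R(\rho)T+H^*\Xi H.$$

*Proof:* For $j\in\mathbb Z$, let $\lambda^{(j)}$ be the least $\lambda\ge R_0$ with $I\preceq\lambda T+2^jH^*H$. Split the matrix $S$ of Lemma 1 spectrally as $S_j'+S_j''$, where $S_j''$ contains the $k_j$ eigenvalues exceeding $D2^j$. The matrix
$$M_j=I-\lambda^{(j)}T-H^*S_j'H$$
satisfies both $M_j\preceq2^jH^*H$ and $M_j\preceq H^*S_j''H$.

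Let $H^+=(H^*H)^{-1}H^*$, and let $X_j$ be the positive part of $(H^+)^*M_jH^+$. The first inequality gives $\|X_j\|\le2^j$, and the second gives $\operatorname{rank}X_j\le k_j$. Also $H^*X_jH\succeq M_j$. Summing a geometric series for each eigenvalue of $S$, we obtain
$$\sum_j\operatorname{Tr}X_j\le\sum_jk_j2^j\le\frac{2\operatorname{Tr}S}{D}\le\frac{2R_0}{D}.$$
Thus $\Theta_D=S+\sum_jX_j$ satisfies the trace bound.

Given $\rho$, choose $j$ with $R(\rho)/\rho^2\le2^j<2R(\rho)/\rho^2$. Lemma 1 gives $\lambda^{(j)}\le R(\rho)$, and $\Xi=S_j'+X_j$ has the required properties. □

As in [1, Sec. V], we call a problem *jointly diagonalizable* if there are orthogonal matrices $U,V$ such that $U^*HV$, $U^*CU$, and $V^*TV$ are diagonal.

*Theorem 2:* Every problem has $\mathcal P\le7+8\sqrt\kappa$. In particular, $\mathcal P\le15$ for white noise. Every jointly diagonalizable problem has $\mathcal P\le11/2$, whatever the value of $\kappa$. In neither of these two classes can the constant be lowered below $4$.

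*Proof:* For the upper bounds, we use (7) with $\lambda_0=R_0$ and all admissible pairs. Since $R$ is continuous and $B$ is nondecreasing, it is enough to consider $\rho>0$.

Take $\Theta=2\Theta_D$. The inequality $\|Hh\|_\Xi^2\le2\|v\|_\Xi^2+2\|Hh+v\|_\Xi^2$ and Lemma 3 show that $(R(\rho),\,4(1+D)R(\rho)/\rho^2)$ is admissible. Hence, for $\|u\|\le\rho$,
$$\|\hat x-x\|^2\le(8+4D)R(\rho)-3R_0+2\|w\|_{\Theta_D}^2. \tag{11}$$
Taking expectations with $D=\sqrt\kappa$ proves the first claim.

In the jointly diagonalizable case, we may assume that $H,T,C$ are diagonal. Let $\Xi_\rho$ be the $n\times n$ diagonal matrix with entries $(1-R(\rho)T_{ii})_+/H_{ii}^2$ for $i\le m$, and zeros elsewhere. Then $\Xi_\rho\preceq\Xi_0$ and $I\preceq R(\rho)T+H^*\Xi_\rho H$. The diagonal entries of the inequalities in Lemma 1 give
$$\operatorname{Tr}(\Xi_0C)\le R_0,\qquad \|\Xi_\rho\|\le R(\rho)/\rho^2.$$
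Take $\Theta=3\Xi_0$. Since $(s+t)^2\le\frac32s^2+3t^2$, the pair $(R(\rho),\frac32R(\rho)/\rho^2)$ is admissible. Therefore
$$B(\rho)\le4R(\rho)-3R_0+\tfrac32R(\rho)+3R_0=\tfrac{11}2R(\rho).$$

For the last claim, take $m=n=1$, $T=C=1$, and $H=A>0$, so that $R_0\le A^{-2}$. Suppose that $W(\hat x,\rho)\le PR(\rho)$ for all $\rho$. Apply (5) to $(x,\delta H)=(1,0)$ and to $(x,\delta H)=(-1,-2A)$. This gives $|\hat x(A)-1|\le\sqrt P/A$ and $|\hat x(A)+1|\le\sqrt P$. Thus $\sqrt P\ge2/(1+1/A)$, and we let $A\to\infty$. □

We have not determined the exact constants for these two classes.

## IV. The Price of an Unknown $\rho$ in Colored Noise

In colored noise, the measurements that are least sensitive to $\delta H$ can also be the noisiest. An estimator must consult them to protect itself against a large $\rho$, and it pays for doing so when $\rho=0$. The next theorem gives the size of this conflict.

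*Theorem 3:* For every $\kappa\ge1$, $\Pi(\kappa)\ge\sqrt{\kappa/6}$. As $\kappa\to\infty$,
$$\Pi(\kappa)=\left(1+O(\kappa^{-1/16})\right)\sqrt{\kappa/6}.$$

### A. Lower Bound

Let $P>\Pi(\kappa)$. We show that $P^2\ge\kappa/6$ in three steps. We construct a sequence of problems, derive inequalities for the matrix supplied by Lemma 2, and bound the trace of that matrix.

*Step 1: The problems.* Fix $J\ge1$, and put
$$s_0=0,\qquad s_j=\frac{PJ}{J+1-j},\qquad \alpha_j=\sqrt{s_j-s_{j-1}},\qquad 1\le j\le J.$$
Let $\omega$ be large, and let $A=\omega^{2J+1}$. Take $m=n=J+1$, with coordinates $0,\dots,J$, and $C=\operatorname{diag}(1,\kappa,\dots,\kappa)$. Writing $\xi_i=\omega Ax_i$ for $i\ge1$, define $T$ and $H$ by
$$\|x\|_T^2=x_0^2+\sum_{i=1}^J\xi_i^2,\qquad (Hx)_0=Ax_0,\qquad (Hx)_i=A\alpha_ix_0+\omega^{2i-1}\xi_i.$$

Estimating $x_1,\dots,x_J$ by zero causes an error of norm at most $1/(\omega A)$. We may estimate $x_0$ by $y_0/A$, or by $\sum_{i=1}^j\alpha_iy_i/(As_j)$. At level $\rho$, the latter has rms error at most $(\omega^{2j-1}+\rho+\sqrt\kappa)/(A\sqrt{s_j})$. Hence, with $\rho_j=\omega^{2j}$ and $\omega\to\infty$,
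$$r_0\le\frac{1+o(1)}A,\qquad r(\rho_j)\le\frac{(1+o(1))\rho_j}{A\sqrt{s_j}}. \tag{12}$$

*Step 2: The inequalities.* For each $\omega$, choose an estimator with $W(\hat x,\rho)\le PR(\rho)$ for all $\rho$. Let $\eta=\omega^{-1/2}$ and $\bar x=(1-\eta,0,\dots,0)$. Lemma 2 and (12) give
$$A\|\hat x(H\bar x+w)-\bar x\|\le c+\|w\|_\Theta,\qquad c^2+\operatorname{Tr}(\Theta C)\le P+o(1). \tag{13}$$
Pass to a sequence of $\omega$ along which $\Theta$ converges. The lower right $J\times J$ block $\bar\Theta$ of the limit satisfies $\kappa\operatorname{Tr}\bar\Theta\le P$.

Fix $j$ and any $f\in\mathbb R^J$ with $f_i=\alpha_i$ for $i\le j$. Put $\Delta=(1-\eta)\rho_j$, and set
$$x_0=1-\eta+\frac\Delta A,\qquad \xi_i=\frac{\Delta(f_i-\alpha_i)}{\omega^{2i-1}},\qquad u=(-\Delta,0,\dots,0).$$
Both $\Delta/A$ and the $\xi_i$ are $O(1/\omega)$, so $x\in\mathcal E$ for large $\omega$. Furthermore, $\|u\|\le\rho_j\|x\|$ and $Hx+u=H\bar x+\Delta(0,f)$. By (5) and (13),
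$$\Delta\le A\|x-\bar x\|\le A\sqrt P\,r(\rho_j)+c+\Delta\|(0,f)\|_\Theta.$$
Dividing by $\Delta$ and using (12), we find in the limit that
$$\|f\|_{\bar\Theta}\ge\phi_j:=1-\sqrt{P/s_j}\ge0. \tag{14}$$

*Step 3: The trace.* For $\nu>0$, write $\bar\Theta+\nu I=U^*U$ with $U$ lower triangular and invertible. Let $\beta=U\alpha$. For $f$ as above, the first $j$ entries of $Uf$ are $\beta_1,\dots,\beta_j$. The free entries of $f$ can be chosen so that the remaining entries of $Uf$ vanish. Thus (14) implies
$$\sum_{i\le j}\beta_i^2\ge\phi_j^2.$$
By the Cauchy–Schwarz inequality, the $i$th row of $U$ has squared norm at least $\beta_i^2/s_i$. Consequently,
$$\frac P\kappa+J\nu\ge\sum_{i=1}^J\frac{\beta_i^2}{s_i}=\frac1{PJ}\sum_{j=1}^J\sum_{i\le j}\beta_i^2\ge\frac1{PJ}\sum_{k=1}^J\left(1-\sqrt{k/J}\right)^2.$$
Letting $\nu\to0$ and then $J\to\infty$ yields
$$\frac{P^2}\kappa\ge\int_0^1(1-\sqrt t)^2\,dt=\frac16.$$

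### B. Upper Bound

Put $p=(\kappa/6)^{1/4}$ and $\epsilon=p^{-1/4}$, and let $\kappa$ be large. All constants implied by $O(\cdot)$ are absolute. We construct an estimator whose rms error is at most $(1+O(\epsilon))\,p\,r(\rho)$ at every level $\rho$.

We use the identity
$$h=(I-GH)h-Gv+G(Hh+v), \tag{15}$$
which holds for every $G$, together with the following lemma. Its proof is in the Appendix.

*Lemma 4:* There is a seminorm $|\cdot|$ on $\mathbb R^n$ such that $\operatorname{rms}|w|\le(1+O(\epsilon))\,p\,r_0$ for every allowed noise distribution, and
$$\|h\|\le(1+O(\epsilon))\,p\,r(\rho)+|Hh+v|$$
whenever $\rho>0$, $\|h\|_T\le2$, and $\|v\|\le\rho$.

If $r_0\ge\epsilon^3$, the zero estimator has ratio at most $\epsilon^{-6}\le p^2$, and we are done. Otherwise, choose $\rho_*>0$ such that
$$r_*:=r(\rho_*)=\epsilon^{-3}r_0=\epsilon pr_0.$$
Let $G_*=G_{\rho_*}$ and $N(z)=|z|+\|G_*z\|$. Then $\operatorname{rms}N(w)\le(1+O(\epsilon))pr_0$.

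Take $\Theta_D$ from Lemma 3 with $D=\epsilon^2p^2$. Define the *cost* of an explanation by
$$a=p\,r\big(\max(\|u\|,\rho_*)\big)+N(w)+\epsilon^{-1}\|w\|_{\Theta_D}.$$
Since $\operatorname{Tr}(\Theta_DC)=O(p^2\epsilon^{-2})R_0$, the last two terms have rms $O(\epsilon)pr_*$.

Let $(x,u,w)$ and $(x',u',w')$ be explanations of the same $y$, with costs $a$ and $a'$. We claim that, for an absolute constant $K$,
$$\|x-x'\|\le K\epsilon(a+a'), \tag{16}$$
$$\|x-x'\|\le(1+K\epsilon)a'+N(w)\qquad\text{if }\|u\|\le\rho_*. \tag{17}$$

To prove (16), apply Lemma 3 at $\rho=\max(\|u\|,\|u'\|,\rho_*)$. It gives
$$\|x-x'\|\le\left(2+2\sqrt{2(1+D)}\right)r(\rho)+\|w-w'\|_{\Theta_D},$$
and the coefficient of $r(\rho)$ is $O(\epsilon p)$.

To prove (17), let $\rho'=\max(\|u'\|,\rho_*)$. If $\rho'\ge\rho_*/\epsilon$, then $\|u-u'\|\le(1+\epsilon)\rho'$, and (17) follows from Lemma 4 and (4). If $\rho'<\rho_*/\epsilon$, then (15) with $G=G_*$ and (3) give
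$$\|x-x'\|\le(3+1/\epsilon)r_*+\|G_*(w-w')\|\le pr_*+N(w)+N(w'),$$
which also implies (17).

We now define the estimator. Given $y$, select an explanation $(x',u',w')$ whose cost $a'$ is at most $1+\epsilon$ times the infimum. The cost is continuous and at least $pr_*$, so we can do this measurably by taking the first suitable $(x',u')$ in a fixed dense sequence. Let $\hat x$ be the projection of $G_*y$ onto the ball with center $x'$ and radius $(1+K\epsilon)a'$. Let $(x,u,w)$ be the true explanation.

Suppose that $\rho\le\rho_*$. By (17), the distance from $x$ to the ball is at most $N(w)$. Projection is nonexpansive, so $\|\hat x-x\|\le\|G_*y-x\|+N(w)$. The rms error is therefore at most
$$r_*+(1+O(\epsilon))pr_0\le(1+O(\epsilon))\,p\,r(\rho).$$

Suppose that $\rho>\rho_*$. Since $a'\le(1+\epsilon)a$, (16) gives $\|\hat x-x\|\le(1+O(\epsilon))a$. Also,
$$\operatorname{rms}(a)\le p\,r(\rho)+O(\epsilon)pr_*\le(1+O(\epsilon))\,p\,r(\rho).$$

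Thus $\mathcal P\le(1+O(\epsilon))p^2$, and Theorem 3 is proved. □

## V. Gaussian Noise

The lower bound of Theorem 3 uses noise distributions with rare large values. Let $\Pi_G(\kappa)$ be defined as $\Pi(\kappa)$, but with $w\sim\mathcal N(0,C)$. The benchmark $R(\rho)$ is unchanged, since the MSE of a linear estimator depends only on the first two moments.

*Theorem 4:* As $\kappa\to\infty$, $\Pi_G(\kappa)=(2+o(1))\ln\kappa$.

*Proof:* We begin with the upper bound. By (11) with $D=1$, there is an estimator $\tilde x$ that satisfies, at every level,
$$\|\tilde x-x\|\le\sqrt{12}\,r(\rho)+\|w\|_\Theta,\qquad \operatorname{Tr}(\Theta C)\le\sigma_0^2:=6\kappa R_0.$$
Put $t=\sqrt{2\ln\kappa}$, $q=1+t^{-1/2}$, and $\sigma_k=\sigma_0q^{-k}$.

For each $k\ge0$ with $\sigma_k\ge r_0$, choose a linear estimator $A_ky$ whose worst-case MSE is at most $\sigma_k^2$ at every level with $r(\rho)\le\sigma_k$. We take $A_k=0$ if $\sigma_k\ge1$, and otherwise $A_k=G_\rho$ for the largest such level.

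Starting from $0$, project successively onto the balls with centers $A_ky$ and radii $(t+2)\sigma_k$, in order of increasing radius. Then project onto the ball with center $\tilde x$ and radius $(t+1)\sigma_0$. Call the result $\hat x$.

If $r(\rho)\ge\sigma_0$, the last projection alone ensures an rms error of at most $(t+2+\sqrt{12})r(\rho)$.

Otherwise, choose $k$ with $r(\rho)\le\sigma_k<q\,r(\rho)$. After the projection with index $k$, the rms error is at most $(t+3)\sigma_k$. Each later projection increases the error by at most the distance from $x$ to its ball. For $i<k$, this distance is at most $(\|A_iw\|-(t+1)\sigma_i)_+$. For the last ball, it is at most $\sqrt{12}\,r(\rho)+(\|w\|_\Theta-(t+1)\sigma_0)_+$.

If $\operatorname{Tr}(ACA^*)\le\sigma^2$, Gaussian concentration [19] gives $\Pr\{\|Aw\|>(1+s)\sigma\}\le e^{-s^2/2}$ for $s\ge0$. Integrating,
$$E(\|Aw\|-(t+1)\sigma)_+^2\le2\sigma^2e^{-t^2/2}=2\sigma^2/\kappa.$$
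The rms error of $\hat x$ is therefore at most
$$(t+3)q\,r(\rho)+\sqrt{12}\,r(\rho)+\sqrt{2/\kappa}\,\Big(\sigma_0+\sum_{i\ge0}\sigma_i\Big)\le\big(t+O(\sqrt t)\big)r(\rho).$$

For the lower bound, fix $0<\eta<1$. Take $m=1$, $n=2$, $T=1$, and
$$C=\operatorname{diag}(1,\kappa),\qquad H=(\Delta,\ \tau\sqrt\kappa)^*,\qquad \Delta^2=\frac\kappa{\ln\kappa},\qquad \tau^2=2(1-\eta)\ln\kappa.$$
Using each measurement alone gives $R_0\le\Delta^{-2}$ and $R(\Delta)\le(1+o(1))\tau^{-2}$.

Suppose that $\hat x$ has ratio $P\le2\ln\kappa$. Let $\Pr_0$ refer to $x=0$, $\delta H=0$, and let $\Pr_1$ refer to $x=1$, $\delta H=(-\Delta,0)^*$. The event $\mathcal A=\{|\hat x|\ge\eta\}$ has
$$\Pr\nolimits_0(\mathcal A)\le P/(\eta\Delta)^2\le\kappa^{-1+o(1)}.$$
The likelihood ratio is $e^{\tau Z-\tau^2/2}$, where $Z=y_2/\sqrt\kappa$ is $\mathcal N(\tau,1)$ under $\Pr_1$. Hence
$$\Pr\nolimits_1(\mathcal A)\le\Pr\nolimits_1\{Z>\tau+\sqrt\tau\}+e^{\tau^2/2+\tau^{3/2}}\Pr\nolimits_0(\mathcal A)\to0.$$
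The MSE under $\Pr_1$ is then at least $(1-\eta)^2-o(1)$. It follows that $P\ge(2(1-\eta)^3-o(1))\ln\kappa$, and we let $\eta\to0$. □

## VI. Examples

*Example 1 (The TLS rule):* For square $H$, the TLS perturbation is zero, so the rule suggested in [1] returns $G_0$. Let $0<\eta<1$, and take
$$H=\operatorname{diag}(A,\eta A),\qquad T=\operatorname{diag}(1,\eta^{-2}),\qquad C=I.$$
As $A\to\infty$, we have $R_0\to0$, and therefore $G_0H\to I$. At level $\rho=\eta A$, the choice $x=(1,0)^*$, $u=(0,\eta A)^*$ gives $G_0$ an MSE tending to $1$. On the other hand, the estimator $(y_1/A,0)^*$ shows that $R(\eta A)\le2\eta^2+A^{-2}$.

The TLS rule thus loses a factor of at least $1/(2\eta^2)$ in the limit. On the same problems, the estimator of Theorem 2 loses at most $11/2$.

*Example 2 (Two measurements):* Our proof of the constant $1/\sqrt6$ uses growing dimension, but the order $\sqrt\kappa$ already appears for a scalar $x$. Take
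$$T=1,\qquad C=\operatorname{diag}(1,\kappa),\qquad H=\Delta(1,\kappa^{1/4})^*,$$
and let $\Delta\to\infty$. Then $R_0\le\Delta^{-2}$ and $R(\Delta)\le\kappa^{-1/2}+o(1)$.

Consider an estimator with ratio $P$, and let $y=(0,\kappa^{1/4}\Delta)^*$. Lemma 2 at $x=0$ gives $|\hat x(y)|\le\sqrt P(\kappa^{-1/4}+o(1))$. Inequality (5) at $x=1$, $u=(-\Delta,0)^*$ gives the same bound for $|\hat x(y)-1|$. Hence $P\ge\sqrt\kappa/4-o(1)$.

*Example 3 (Both bounds unknown):* Data-driven choices are suggested in [1] for $L$ as well as for $\rho$. No estimator has a finite ratio over all pairs $(L,\rho)$, even when $H=T=C=1$.

Indeed, the linear minimax MSE is at most $1$ when $\rho=0$, for any $L$. It is also at most $1$ when $L=1$, for any $\rho$. By Lemma 2, an estimator with ratio $P$ would satisfy both $|\hat x(y)-y|\le\sqrt P$ and $|\hat x(y)-1|\le\sqrt P$ for every $y$, which is impossible.

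## Appendix: Proof of Lemma 4

For $k\in\mathbb Z$, let $g_k=(1+\epsilon)^{-k}$, and let $F_k$ minimize $b(F)$ subject to $\|F\|\le g_k$. Let $q_1,\dots,q_m$ be orthonormal eigenvectors of $G_0G_0^*$, with eigenvalues $\gamma_i^2$. By (3), $\sum_i\gamma_i^2\le R_0$. Define
$$\phi_{ik}=(1-pg_k/\gamma_i)_+,\qquad d_{ik}=\phi_{ik}^2-\phi_{i,k-1}^2,\qquad c_{ik}=d_{ik}+\mathbf 1\{\gamma_i>pg_k/\epsilon\},$$
with $\phi_{ik}=0$ if $\gamma_i=0$. All these numbers are nonnegative. Set
$$\|z\|_\Theta^2=\sum_{i,k}c_{ik}(q_i^*F_kz)^2,\qquad |z|=\|G_0z\|+\|z\|_\Theta.$$

We first bound the noise. For $\gamma_i>0$,
$$\sum_kd_{ik}g_k^2\le\int_0^{\gamma_i/p}g^2\,\frac{2p}{\gamma_i}\Big(1-\frac{pg}{\gamma_i}\Big)dg=\frac{\gamma_i^2}{6p^2},$$
$$\sum_{k:\,g_k<\epsilon\gamma_i/p}g_k^2\le\frac{\epsilon^2\gamma_i^2/p^2}{1-(1+\epsilon)^{-2}}=O(\epsilon)\frac{\gamma_i^2}{p^2}.$$
Since $C\preceq\kappa I$ and $\kappa=6p^4$, we obtain $\operatorname{Tr}(\Theta C)\le(1+O(\epsilon))p^2R_0$. Together with $\operatorname{rms}\|G_0w\|\le r_0$, this proves the first claim.

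Now fix $\rho>0$, and choose $j$ with $g_{j+1}<r(\rho)/\rho\le g_j$. By (3), $b(F_k)\le r(\rho)$ for all $k\le j$. Define $G$ by its rows in the basis $q_i$:
$$q_i^*G=\begin{cases}q_i^*G_0,&\gamma_i\le pg_j,\\[2pt](1-\phi_{ij})\,q_i^*G_0+\phi_{ij}^{-1}\sum_{k\le j}d_{ik}\,q_i^*F_k,&pg_j<\gamma_i\le pg_j/\epsilon,\\[2pt]q_i^*F_j,&\gamma_i>pg_j/\epsilon.\end{cases}$$
Because $\sum_{k\le j}d_{ik}=\phi_{ij}^2$, each row is a convex combination. In the middle case, $d_{ik}=0$ unless $g_k<g_j/\epsilon$. Hence
$$G=QG_0+\sum_{k\in\mathcal K}Q_kF_k,\qquad \mathcal K=\{k\le j:g_k<g_j/\epsilon\}.$$
Here $\mathcal K$ has $O(\epsilon^{-2})$ elements. The matrices $Q$ and $Q_k$ are diagonal in the basis $q_i$, have entries in $[0,1]$, and sum to $I$.

The rows $q_i^*G_0$ are orthogonal with norms $\gamma_i$, so $\|QG_0\|\le pg_j$. Recalling that $p=\epsilon^{-4}$, we get
$$\|G\|\le pg_j+O(\epsilon^{-3})g_j=(1+O(\epsilon))pg_j,$$
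$$b(G)\le b(G_0)+\sum_{k\in\mathcal K}b(F_k)=O(\epsilon^{-2})\,r(\rho).$$
By the Cauchy–Schwarz inequality, the $i$th coordinate of $\sum_kQ_kF_kz$ has square at most $\sum_kc_{ik}(q_i^*F_kz)^2$. Therefore $\|Gz\|\le|z|$ for all $z$.

Finally, (15) gives $\|h\|\le2b(G)+\rho\|G\|+|Hh+v|$. Since $\rho g_j\le(1+\epsilon)r(\rho)$, the second claim follows. □
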